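\documentclass[a4paper,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\LL}{\mathfrak{L}}
\newcommand{\kl}{\underline{k}}
\newcommand{\ku}{\overline{k}}
\newcommand{\gf}{\mathfrak{g}}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\re}{Re}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Assumption}{Assumption}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title[Global Stabilization by Sequential Action Control]{Global Stabilization of Linear PDEs by Sequential Action Control: Rank Conditions and Critical Horizons}
\author{Claude}
\date{Autonomous unpublished manuscript}

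\begin{document}

\begin{abstract}
We study sequential action control (SAC) for linear evolution equations in Hilbert spaces, with a detectable quadratic running cost, zero reference control and actions applied without delay. For bounded control operators and semigroups that are bounded apart from finitely many unstable modes, we prove that stabilizability and a rank condition give global exponential stability, for long horizons and a suitable state-dependent descent parameter. If the cost is definite on the unstable modes, both conditions are necessary for stabilization at bounded gains in which neither the gain nor the decay estimate degenerates exponentially with the horizon. Linear reaction-advection-diffusion equations are stabilized from arbitrary open control and observation regions. For self-adjoint parabolic problems with full observation, we find all stabilizing parameters of the linearized loop and show that there is a critical horizon. For the heat equation with reaction coefficient $\mu$ and subdomain control it is at most $Ce^{C\sqrt{\mu}}$, and in one dimension the order $\sqrt\mu$ of the exponent is optimal.
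\end{abstract}

\maketitle

\section{Introduction}

A controller that has to stabilize a distributed process in real time can afford little computation per sampling step. This article concerns processes modeled by linear partial differential equations (PDEs), written as
\begin{equation}\label{eq:system}
\dot y(t)=Ay(t)+Bu(t),\quad t>0,
\end{equation}
with state and control in Hilbert spaces $H$ and $U$. We ask when a particular inexpensive moving horizon method drives every initial state to the origin at an exponential rate.

Model predictive control solves an optimal control problem in each step. Its stability for PDEs with localized actuators or sensors is studied, for example, in \cite{AG,AK,AR}. Feedbacks built from controllability Gramians avoid the optimization but require the inverse of a Gramian, see \cite{MWY} and its references. Instantaneous control makes one gradient step on a single time slice \cite{Hinze,HV}. Sequential action control (SAC), due to Ansari and Murphey \cite{AM}, needs one forward and one adjoint solve on a horizon $T$. It then selects in closed form an action whose first-order effect on the cost is close to a prescribed value $\alpha_d<0$. For ordinary differential equations, convergence of a modified scheme with a contractive constraint is shown in \cite{TM}.

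The closest earlier work is that of Brodskyi, Hante and Seidel \cite{BHS}, who carried SAC over to Hilbert spaces. Their stability theorem \cite[Theorem~3.4]{BHS} treats $y_t=y_{xx}+\mu y+\sqrt\beta\,u$, controlled and observed on the whole interval, where $\mu$ is not a Dirichlet eigenvalue. For each $T>0$, the linearized loop is asymptotically stable once $\alpha_d$ is negative enough, which gives local stability of the actual loop. Subdomain control and partial observation are examined there numerically. Decay rates, partial observation, boundary control and hyperbolic systems are proposed for further analysis. We know of no later stability theorem for SAC applied to PDEs.

We address these questions for a quadratic running cost, zero reference control and actions applied at the current time. Our main result, Theorem~\ref{thm:main}, allows any semigroup that is bounded apart from finitely many unstable modes, any bounded $B$ and any detectable cost. It shows that stabilizability and a rank condition, stronger than the Hautus test, yield exponential decay for long horizons and a whole range of time-varying gains. With a suitable state-dependent $\alpha_d$, this is global exponential stability of the actual SAC loop. If the cost is definite on the unstable modes, both conditions are also necessary, in a quantitative sense specified there. The theorem covers wave equations under the geometric control condition. A parabolic counterpart, Theorem~\ref{thm:parabolic}, covers linear reaction-advection-diffusion equations in any dimension, with arbitrary open control and observation regions and no condition on the spectrum.

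For self-adjoint parabolic problems with full observation, Theorem~\ref{thm:critical} identifies all pairs $(T,\alpha_d)$ for which the linearized loop is exponentially stable. It contains \cite[Theorem~3.4]{BHS} with the optimal threshold. It also shows that arbitrary horizons are no longer allowed when the control is localized. For subdomain control of the heat equation the critical horizon can be exponentially large in $\sqrt\mu$, and for boundary control it can be infinite.

Section~\ref{sec:framework} writes SAC as a feedback with variable gain. Section~\ref{sec:stability} contains the stability theorems and their application to heat equations. Section~\ref{sec:sampling} treats piecewise constant actions, and Section~\ref{sec:conclusion} lists what remains open.

\section{SAC in Hilbert spaces as a variable gain feedback}\label{sec:framework}

Let $H,U,Y$ be real Hilbert spaces, complexified in spectral arguments. Let $A$ generate a $C_0$-semigroup $S(t)$ on $H$, and let $Q\in\LL(H,Y)$. Unless stated otherwise, $B\in\LL(U,H)$. Solutions are mild solutions, and a star denotes the Hilbert space adjoint. We call a generator \emph{stable} if its semigroup is exponentially stable. The pair $(A,B)$ is \emph{stabilizable} if $A+BK$ is stable for some bounded $K$, and $(A,Q)$ is \emph{detectable} if $A+GQ$ is stable for some bounded $G$.

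\subsection{The control action}

At the current state $y$, the prediction with zero control has the cost
\[
J_T(y)=\frac12\int_0^T\|QS(s)y\|^2\,ds=\frac12\la Fy,y\ra,
\qquad F=\int_0^T S(s)^*Q^*QS(s)\,ds .
\]
The adjoint state at the beginning of the horizon is $p=Fy$. Applying the value $v\in U$ on $[0,\lambda]$ changes the prediction by $\lambda S(\cdot)Bv+o(\lambda)$ in $L^2(0,T;H)$, and hence the cost by $\lambda\la B^*p,v\ra+o(\lambda)$. The SAC action minimizes
\[
\tfrac12\big(\la B^*p,v\ra-\alpha_d\big)^2+\tfrac12\|v\|^2 .
\]
A coercive self-adjoint control weight $R$ can be included by replacing $B$ with $BR^{-1/2}$. The minimizer is
\begin{equation}\label{eq:action}
u=-k(y)B^*Fy,\qquad k(y)=\frac{-\alpha_d}{1+\|B^*Fy\|^2},
\end{equation}
which is the formula of \cite[Theorem~2.1]{BHS} in this setting. We call \eqref{eq:system} with \eqref{eq:action} the \emph{SAC loop}. As in \cite{AM,BHS}, the parameter $\alpha_d$ may depend on $y$. Every trajectory of the SAC loop solves
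\begin{equation}\label{eq:loop}
\dot y=Ay-k(t)BB^*Fy
\end{equation}
for some scalar gain $k(t)$. We therefore study \eqref{eq:loop} for measurable gains, under the following hypotheses.

\begin{Assumption}\label{ass:main}
The pair $(A,Q)$ is detectable. There is a decomposition $H=H_+\oplus H_0$ into closed $S$-invariant subspaces, where $\dim H_+<\infty$ and all eigenvalues of $A_+=A|_{H_+}$ have positive real part. Moreover, one of the following holds.
\begin{enumerate}
\item[(B)] The semigroup is bounded on $H_0$.
\item[(P)] $H_0=H_c\oplus H_s$ with closed invariant subspaces, where $\dim H_c<\infty$, the spectrum of $A|_{H_c}$ is imaginary, and the semigroup is exponentially stable on $H_s$.
\end{enumerate}
\end{Assumption}

The sums need not be orthogonal. Every semigroup that is compact for $t>0$ has a decomposition of type (P), see \cite[Section~V.3]{EN}. We write $\Pi_+,\Pi_0$ for the projections associated with $H_+\oplus H_0$, and put $y^+=\Pi_+y$, $y^0=\Pi_0y$, $A_0=A|_{H_0}$ and $B_+=\Pi_+B$. The space $H_0^\perp=\ran\Pi_+^*$ is the sum of the generalized eigenspaces of $A^*$ for the eigenvalues with positive real part.

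\subsection{Choice of the descent parameter}

An interval $[\kl,\ku]\subset(0,\infty)$, possibly a single point, is called \emph{stabilizing} for the horizon $T$ if there are $C_T,\sigma>0$ such that
\begin{equation}\label{eq:stabilizing}
\|y(t)\|\le C_Te^{-\sigma t}\|y(0)\|
\end{equation}
for all solutions of \eqref{eq:loop} and all measurable gains with values in $[\kl,\ku]$.

\begin{proposition}\label{prop:alpha}
Fix $T>0$.
\begin{enumerate}
\item Let $[\kl,\ku]$ be stabilizing. If $\alpha_d(\cdot)$ is locally Lipschitz and $k(y)\in[\kl,\ku]$ for all $y$, then the SAC loop is globally exponentially stable. This applies to
\begin{equation}\label{eq:rule}
\alpha_d=-k_0(1+\|B^*p\|^2),\qquad k_0\in[\kl,\ku].
\end{equation}
The constant choice $\alpha_d=-k_0$ gives local exponential stability.
\item Let Assumption~\ref{ass:main} hold with $H_+\ne\{0\}$. For constant $\alpha_d$, the SAC loop has unbounded trajectories. For $\alpha_d=\gamma J_T(y)$ with $\gamma<0$, the origin is unstable.
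\end{enumerate}
\end{proposition}

\begin{proof}
(1) The feedback is locally Lipschitz with linear growth. So solutions are global, and \eqref{eq:stabilizing} applies with $k(t)=k(y(t))$. For $\alpha_d=-k_0$ the loop reads $\dot y=(A-k_0BB^*F)y+O(\|y\|^3)$, and the claim follows from variation of constants and Gronwall's lemma.

(2) Take $\phi\neq0$ with $A^*\phi=\lambda\phi$ and $\re\lambda>0$. By \eqref{eq:action} we have $\|u\|\le|\alpha_d|/2$. For constant $\alpha_d$, the function $\eta=|\la y,\phi\ra|$ thus satisfies $\dot\eta\ge\eta\re\lambda-|\alpha_d|\|B^*\phi\|/2$, and it diverges if $\eta(0)$ is large. For $\alpha_d=\gamma J_T$, the time-one map is $S(1)y+O(\|y\|^3)$ near $0$. Since $S(1)$ has spectral radius greater than one, the origin is unstable by \cite[Theorem~5.1.5]{Henry}.
\end{proof}

The failure of global stability for constant $\alpha_d$ was observed numerically in \cite{BHS}, where $\alpha_d=\gamma J_T$ is used instead. By part (2), neither rule can stabilize globally when $H_+\ne\{0\}$. The rule \eqref{eq:rule} needs only the adjoint state, which SAC computes anyway.

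\section{Stability of the SAC feedback for quadratic costs}\label{sec:stability}

We put
\[
V(y)=\la Fy,y\ra,\qquad E_T(y)=\|y\|^2+V(y),
\]
and use the following chain rule without further comment. Let $X$ be bounded and self-adjoint, and let $2\la XAy,y\ra$ extend from $D(A)$ to a bounded quadratic form $\mathfrak z(y)$. Then, along solutions of \eqref{eq:system} with $u\in L^2_{\rm loc}$, the function $\la Xy,y\ra$ is locally absolutely continuous with derivative $\mathfrak z(y)+2\la Xy,Bu\ra$. Indeed, the integrated identity holds for $y(0)\in D(A)$ and $u\in C^1$, and it extends by density.

Integrating the derivative of $\|QS(s)y\|^2$ gives
\begin{equation}\label{eq:lyap}
2\la FAy,y\ra=\|QS(T)y\|^2-\|Qy\|^2,\qquad y\in D(A).
\end{equation}
Hence, along \eqref{eq:loop},
\begin{equation}\label{eq:Vdot}
\dot V=\|QS(T)y\|^2-\|Qy\|^2-2k\|B^*p\|^2 .
\end{equation}
The first term can be exponentially large in $T$. We first bound it by the full adjoint state $p$, with a small factor. A rank condition then allows us to pass from $p$ to $B^*p$.

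\subsection{Estimates uniform in the horizon}

In this subsection and the next, Assumption~\ref{ass:main} holds, $T\ge1$, and $0\le k(t)\le\kappa$ for a fixed $\kappa>0$. Positive constants $c,C,C_0,\dots$ depend only on $A,B,Q,\kappa$, and ``large $T$'' means larger than such a constant. We fix $\delta>0$ below the real parts of all eigenvalues of $A_+$, so that
\begin{equation}\label{eq:back}
\|S(s)v\|\le Ce^{-\delta(T-s)}\|S(T)v\|,\qquad v\in H_+,\ 0\le s\le T .
\end{equation}

Adding a detectability function to the cost is a familiar device in predictive control \cite{GMTT}. Let $A+GQ$ be stable and put $N(y)=\la Xy,y\ra=2\int_0^\infty\|e^{s(A+GQ)}y\|^2ds$. Along \eqref{eq:system},
\begin{equation}\label{eq:Ndot}
\dot N=-2\|y\|^2+2\la Xy,Bu-GQy\ra\le-\|y\|^2+C_0\big(\|Qy\|^2+\|u\|^2\big).
\end{equation}
With $\varepsilon=1/(C_0(1+\kappa))$ and $L_0=V+\varepsilon N$, we obtain along \eqref{eq:loop}
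\begin{equation}\label{eq:L0}
\dot L_0\le\|QS(T)y\|^2-\varepsilon\|y\|^2-k\|B^*p\|^2 .
\end{equation}
Integrating \eqref{eq:Ndot} with $u=0$, and using that the projections commute with $S$, gives
\begin{equation}\label{eq:parts}
\int_0^T\big(\|S(s)y^0\|^2+\|S(s)y^+\|^2\big)\,ds\le CL_0(y)\le CE_T(y).
\end{equation}
In particular,
\begin{equation}\label{eq:m}
m(y):=\Big(\frac1T\int_0^T\|S(s)y^0\|^2ds\Big)^{1/2}
\quad\text{satisfies}\quad m(y)^2\le\frac CT E_T(y).
\end{equation}

\begin{lemma}\label{lem:terminal}
For $y\in H$, $p=Fy$ and $v\in H_+$,
\begin{gather}
\|S(T)y^0\|\le Cm(y),\qquad |\la Fy^0,v\ra|\le Cm(y)\|S(T)v\|,\label{eq:cross}\\
c\|S(T)v\|^2\le V(v)\le C\|S(T)v\|^2,\label{eq:equiv}\\
\|S(T)y^+\|\le C\big(m(y)+e^{-\delta T}\|p\|\big).\label{eq:terminal}
\end{gather}
For large $T$, the solutions of \eqref{eq:loop} satisfy
\begin{equation}\label{eq:basic}
\dot L_0\le-\frac\varepsilon2\|y\|^2-k\|B^*p\|^2+\frac{C_1}{T^2}\|p\|^2 .
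\end{equation}
\end{lemma}

\begin{proof}
We first note that
\[
t\|S(t)y^0\|^2\le C\int_0^t\|S(s)y^0\|^2ds,\qquad t>0 .
\]
On a subspace where $S$ is bounded, this follows from $\|S(t)y^0\|\le C\|S(s)y^0\|$ for $s\le t$. On $H_c$, use the norm that makes a Jordan basis orthonormal. Then $\|S(s)y^0\|^2$ is a nonnegative polynomial in $s$ of bounded degree, and the inequality follows by rescaling from $t=1$. In case (P) we add the inequalities for $H_c$ and $H_s$.

Thus $\|S(s)y^0\|\le Cm(y)$ on $[T/2,T]$. By \eqref{eq:back},
\[
|\la Fy^0,v\ra|\le C\|S(T)v\|\int_0^Te^{-\delta(T-s)}\|S(s)y^0\|\,ds .
\]
The integral over $[T/2,T]$ is at most $Cm(y)$, and that over $[0,T/2]$ is at most $Te^{-\delta T/2}m(y)$. This proves \eqref{eq:cross}.

By detectability, $\ker Q$ contains no eigenvector of $A_+$. So $\int_0^1\|Qe^{-sA_+}x\|^2ds$ is positive definite on $H_+$. Since $V(v)=\int_0^T\|Qe^{-sA_+}S(T)v\|^2ds$, this and \eqref{eq:back} give \eqref{eq:equiv}. Next,
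\[
c\|S(T)y^+\|^2\le V(y^+)=\la p,y^+\ra-\la Fy^0,y^+\ra\le C\big(e^{-\delta T}\|p\|+m(y)\big)\|S(T)y^+\|,
\]
which is \eqref{eq:terminal}. Finally, $V(y)\le\|y\|\|p\|$ together with \eqref{eq:m}, \eqref{eq:cross} and \eqref{eq:terminal} yields
\[
\|QS(T)y\|^2\le\frac CT\big(\|y\|^2+\|y\|\|p\|\big)+Ce^{-2\delta T}\|p\|^2 .
\]
Young's inequality and \eqref{eq:L0} give \eqref{eq:basic}.
\end{proof}

The form $L_0$ need not be coercive on $H$. The next lemma still gives decay in norm.

\begin{lemma}\label{lem:decay}
Let $0<\rho\le\kappa$, and let $L$ be a quadratic form with $L_0/2\le L\le L_0$ such that, along \eqref{eq:loop},
\[
\dot L\le-c\big(\|y\|^2+k\|B^*p\|^2+\rho\|p\|^2\big).
\]
Then, with possibly different constants,
\begin{equation}\label{eq:decay}
E_T(y(t))\le Ce^{-c\sqrt\rho\,t}E_T(y(0)),\qquad t\ge0 .
\end{equation}
\end{lemma}

\begin{proof}
From $V\le\|y\|\|p\|$ we get $\sqrt\rho\,L\le C\sqrt\rho\,E_T\le C(\|y\|^2+\rho\|p\|^2)$. Hence $L(y(t))$, and with it $V(y(t))$, is bounded by the right-hand side of \eqref{eq:decay}. For $t\ge1$, apply variation of constants from time $s$ to time $t$ and average over $s\in[t-1,t]$. Since $\|u\|^2\le\kappa k\|B^*p\|^2$, this gives
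\[
\|y(t)\|^2\le C\int_{t-1}^t\big(\|y\|^2+\|u\|^2\big)\,ds\le CL(y(t-1)).
\]
For $t\le1$ we obtain $\|y(t)\|^2\le C\|y(0)\|^2+CL(y(0))$ in the same way.
\end{proof}

\subsection{Rank conditions}

Let $H'\subset H$ be closed and of finite codimension. Then $\ran B+H'$ is closed, with orthogonal complement $\ker B^*\cap H'^\perp$. If $B^*$ is injective on $H'^\perp$, every $h\in H$ can therefore be written as $Bw+v$ with $v\in H'$ and $\|w\|+\|v\|\le C\|h\|$. In that case,
\begin{equation}\label{eq:split}
\|p\|\le C\Big(\|B^*p\|+\sup_{v\in H',\,\|v\|\le1}|\la p,v\ra|\Big),\qquad p\in H .
\end{equation}
Taking $H'=H_0$, we also see that $B_+$ maps onto $H_+$ if and only if $B^*$ is injective on $H_0^\perp$.

\begin{theorem}\label{thm:parabolic}
Let Assumption~\ref{ass:main} hold with {\rm(P)}, and let $B^*$ be injective on $H_s^\perp$. For every $\kappa>0$ there are $C_*,C,c>0$ such that, whenever
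\[
C_*T^{-2}\le\kl\le k(t)\le\kappa,
\]
all solutions of \eqref{eq:loop} satisfy \eqref{eq:decay} with $\rho=\kl$.
\end{theorem}

\begin{proof}
For $v\in H_s$ we have $V(v)\le C\|v\|^2$, and so
\[
|\la p,v\ra|\le V(y)^{1/2}V(v)^{1/2}\le C\|y\|^{1/2}\|p\|^{1/2}\|v\| .
\]
By \eqref{eq:split} and Young's inequality, $\|p\|\le C(\|B^*p\|+\|y\|)$. Hence $\kl\|p\|^2\le C(\|y\|^2+k\|B^*p\|^2)$. If $C_*$ is large, then $T\ge(C_*/\kappa)^{1/2}$ is large, and the last term of \eqref{eq:basic}, which is at most $C_1C_*^{-1}\kl\|p\|^2$, can be absorbed. Lemma~\ref{lem:decay} applies with $L=L_0$.
\end{proof}

The Hautus test asks for injectivity of $B^*$ on each unstable eigenspace separately. For SAC with long horizons this is not enough, as we show with a Chetaev function.

\begin{proposition}\label{prop:unstable}
Let Assumption~\ref{ass:main} hold, let $Q$ be injective on $H_+$, and suppose that $B^*$ is not injective on $H_0^\perp$. There is $\nu>0$ such that, for large $T$ and $e^{-\delta T}\le k(t)\le\kappa$, some solution of \eqref{eq:loop} satisfies $\liminf_{t\to\infty}e^{-\nu t}\|y(t)\|^2>0$.
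\end{proposition}

\begin{proof}
Define an inner product on $H_+$ by $[S(T)v,S(T)v']=\la Fv,v'\ra$. By \eqref{eq:equiv}, its norm $|\cdot|$ is equivalent to $\|\cdot\|$ uniformly in $T$. By \eqref{eq:lyap} and the injectivity of $Q$, there is $\nu>0$ such that, for large $T$,
\[
2[A_+x,x]=\|Qx\|^2-\|Qe^{-TA_+}x\|^2\ge3\nu|x|^2,\qquad x\in H_+ .
\]
The space $\mathcal R=S(T)\ran B_+$ is a proper subspace of $H_+$. Write $x=S(T)y^+=x_1+x_2$ with $x_1\in\mathcal R$ and $[x_2,\mathcal R]=0$. Since $\dot x-A_+x\in\mathcal R$,
\begin{equation}\label{eq:x2}
\frac d{dt}|x_2|^2=2[A_+x,x_2]\ge2\nu|x_2|^2-C|x_1|^2 .
\end{equation}

To estimate $x_1$, choose $w\in U$ with $x_1=S(T)B_+w$ and $\|w\|\le C\|B_+w\|\le Ce^{-\delta T}|x_1|$. Then
\[
|x_1|^2=\la Fy^+,B_+w\ra=\la B^*p,w\ra-\la p,\Pi_0Bw\ra-\la Fy^0,B_+w\ra .
\]
The semigroup grows at most polynomially on $H_0$. So the middle term is bounded by $V(y)^{1/2}V(\Pi_0Bw)^{1/2}\le CT^CV(y)^{1/2}\|w\|$. The last term is bounded by $Cm(y)|x_1|$, by \eqref{eq:cross}. Put $D=E_T(y)+k\|B^*p\|^2$. Using $k\ge e^{-\delta T}$ and \eqref{eq:m}, we find
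\begin{equation}\label{eq:x1}
|x_1|^2+m(y)^2\le CD/T .
\end{equation}
Moreover, $\|QS(T)y\|^2\le C(|x_1|^2+|x_2|^2+m(y)^2)$. Hence \eqref{eq:L0} and $L_0\ge V$ give, for large $T$,
\[
\dot L_0-\nu L_0\le C|x_2|^2-cD .
\]
Together with \eqref{eq:x2} and \eqref{eq:x1}, this shows that $\Phi=|x_2|^2-\theta L_0$ satisfies
\[
\dot\Phi-\nu\Phi\ge(\nu-C\theta)|x_2|^2+(c\theta-C/T)D\ge0,
\]
if we first fix a small $\theta>0$ and then take $T$ large. Choose $y(0)\in H_+$ with $x_1=0$ and $x_2\ne0$. There $L_0\le C|x_2|^2$, so $\Phi(0)>0$ if $\theta$ was fixed small enough. Thus $|x_2(t)|^2\ge e^{\nu t}\Phi(0)$.
\end{proof}

We turn to case (B), in which $A$ may have infinitely many imaginary eigenvalues, or continuous spectrum on the imaginary axis. The relevant rank condition is
\begin{equation}\label{eq:rank}
\ker B^*\cap\big(H_0^\perp\oplus\ker(A^*-i\xi)\big)=\{0\}\quad\text{for every }\xi\in\RR .\tag{R}
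\end{equation}
It ensures that $H_0$ can be stabilized by inputs that do not act on $H_+$.

\begin{lemma}\label{lem:reduced}
Let Assumption~\ref{ass:main} hold with {\rm(B)}. If $(A,B)$ is stabilizable and \eqref{eq:rank} holds, then there is $K\in\LL(H_0,U)$ such that $B_+K=0$ and $A_0+BK$ is stable on $H_0$.
\end{lemma}

\begin{proof}
Projecting stabilized trajectories onto $H_0$ shows that every initial state of $(A_0,\Pi_0B)$ admits a square integrable control and trajectory. By linear quadratic theory \cite[Section~6.2]{CZ}, $A_0+\Pi_0BK_1$ is then stable for some bounded $K_1$. Let $P$ be the orthogonal projection onto $\ker B_+$. The generator $A_1=A_0+BPK_1$ on $H_0$ is stabilizable through the finite rank operator $\Pi_0B(I-P)$. It therefore splits into a stable part and a finite-dimensional part with spectrum in $\re\lambda\ge0$, see \cite[Theorem~5.2.6]{CZ}.

We check the Hautus test for $(A_1,BP)$, taking the adjoints of $A_0$ and $A_1$ in $H_0$. Suppose that $\phi\neq0$, $A_1^*\phi=\lambda\phi$, $\re\lambda\ge0$ and $\phi\perp\ran BP$. Then $A_0^*\phi=\lambda\phi$, and (B) forces $\lambda=i\xi$. The vector $\psi=\Pi_0^*\phi$ is nonzero and lies in $\ker(A^*-i\xi)$. Furthermore,
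\[
B^*\psi\in(\ker B_+)^\perp=B^*H_0^\perp,
\]
which contradicts \eqref{eq:rank}. Pole placement on the finite-dimensional part now gives a bounded $K_2$ for which $A_1+BPK_2$ is stable. Take $K=P(K_1+K_2)$.
\end{proof}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:main} hold with {\rm(B)}, and consider the following statements.
\begin{enumerate}
\item[(i)] The pair $(A,B)$ is stabilizable and \eqref{eq:rank} holds.
\item[(ii)] There are $C_*,C,c>0$ such that, whenever $T\geq1$ and
\[
C_*T^{-2}\le\kl\le k(t)\le\ku\le C_*^{-1},
\]
all solutions of \eqref{eq:loop} satisfy
\[
E_T(y(t))\le Ce^{-c\sqrt\rho\,t}E_T(y(0)),\qquad \rho=\min\Big\{\kl,\frac1{T^2\ku}\Big\}.
\]
\item[(iii)] There are horizons $T_n\to\infty$, numbers $\Gamma_n\ge1$ with $\log\Gamma_n=o(T_n)$, and a bounded sequence of constant gains $k_n\ge1/\Gamma_n$, for which all solutions of \eqref{eq:loop} satisfy
\[
E_{T_n}(y(t))\le\Gamma_ne^{-t/\Gamma_n}E_{T_n}(y(0)).
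\]
\end{enumerate}
Then {\rm(i)} implies {\rm(ii)}, and {\rm(ii)} implies {\rm(iii)}. If $Q$ is injective on $H_+$, all three statements are equivalent. In particular, under {\rm(i)} the SAC loop with the rule \eqref{eq:rule} is globally exponentially stable for $T\geq1$ and $C_*T^{-2}\le k_0\le C_*^{-1}$.
\end{theorem}

\begin{proof}
\emph{(i) implies (ii).} We take $\kappa=1$ and $C_*\ge1$. The conditions on the gain give
\begin{equation}\label{eq:rho}
C_*T^{-2}\le\rho\le T^{-1},\qquad \rho(1+T^2k^2)\le2k .
\end{equation}
In particular $T\ge C_*$, so we may assume that $T$ is large. We construct a correction of $L_0$ that compensates the last term of \eqref{eq:basic}.

Define $F_0\in\LL(H_0)$ by $\la F_0v,v'\ra=\la Fv,v'\ra$ for $v,v'\in H_0$. By (B), $\|F_0\|\le CT$. Polarizing \eqref{eq:lyap} shows that $F_0D(A_0)\subset D(A_0^*)$ and
\[
F_0A_0=-A_0^*F_0+Z\quad\text{on }D(A_0),\qquad \|Z\|\le C .
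\]
With $K$ from Lemma~\ref{lem:reduced}, define the self-adjoint operator $W\in\LL(H_0)$ by
\[
\la W\zeta,\zeta\ra=\int_0^\infty\|e^{s(A_0+BK)^*}\zeta\|^2ds .
\]
It is independent of $T$, and $-2\la W\zeta,A_0^*\zeta\ra=\|\zeta\|^2+2\la BKW\zeta,\zeta\ra$ for $\zeta\in D(A_0^*)$. Now put $\zeta=F_0y^0$ and $M(y)=\la W\zeta,\zeta\ra$. By \eqref{eq:parts},
\begin{equation}\label{eq:Msize}
0\le M(y)\le C\|F_0\|V(y^0)\le CTL_0(y),
\end{equation}
and the chain rule gives
\begin{equation}\label{eq:Mdot}
\dot M=\|\zeta\|^2+2\la BKW\zeta,\zeta\ra+2\la W\zeta,Zy^0+F_0\Pi_0Bu\ra .
\end{equation}

We compare $\zeta$ with $p$. Let $r=\|y\|+e^{-\delta T}\|p\|$. By (B) we have $m(\cdot)\le C\|\cdot\|$, so \eqref{eq:cross} and \eqref{eq:terminal} yield
\[
|\la p-\zeta,v\ra|=|\la Fv,y^+\ra|\le Cr\|v\|,\qquad v\in H_0 .
\]
We use this once with $v=BKW\zeta$, which lies in $H_0$ because $B_+K=0$, and once in \eqref{eq:split} with $H'=H_0$. The results are
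\[
|\la BKW\zeta,\zeta\ra|\le C\|\zeta\|\big(\|B^*p\|+r\big),\qquad
\|p\|\le C\big(\|B^*p\|+\|\zeta\|+r\big).
\]
The first estimate and \eqref{eq:Mdot} give $\dot M\ge\frac12\|\zeta\|^2-C(\|B^*p\|^2+r^2+T^2\|u\|^2)$. We insert the second estimate and absorb $e^{-2\delta T}\|p\|^2$ to obtain
\[
\dot M\ge c_2\|p\|^2-C_2\|y\|^2-C_2(1+T^2k^2)\|B^*p\|^2 .
\]

Let $L=L_0-\theta\rho M$. By \eqref{eq:basic} and \eqref{eq:rho},
\[
\dot L\le-\Big(\frac\varepsilon2-\theta C_2\Big)\|y\|^2-(1-2\theta C_2)k\|B^*p\|^2-\Big(\theta c_2-\frac{C_1}{C_*}\Big)\rho\|p\|^2 .
\]
Fix $\theta>0$ so small that the first two brackets are positive and that $L\ge L_0/2$. The latter is possible by \eqref{eq:Msize}, since $\rho T\le1$. Then choose $C_*$ so large that the third bracket is positive. Lemma~\ref{lem:decay} gives (ii). The last assertion of the theorem follows from Proposition~\ref{prop:alpha}, because $\|y\|^2\le E_T(y)\le(1+\|F\|)\|y\|^2$.

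\emph{(ii) implies (iii).} Take $k_n=C_*^{-1}$ and let $\Gamma_n$ be a large multiple of $T_n$.

\emph{(iii) implies (i) if $Q$ is injective on $H_+$.} Stabilizability is immediate. For large $n$ we have $k_n\ge e^{-\delta T_n}$, so $B^*$ is injective on $H_0^\perp$ by Proposition~\ref{prop:unstable}. If \eqref{eq:rank} fails, there is therefore $\psi=\psi_++\phi\in\ker B^*$ with $\psi_+\in H_0^\perp$, $A^*\phi=i\xi\phi$ and $\psi\notin H_0^\perp$. Fix a real vector $v\in H_0$ with $\la v,\psi\ra\ne0$. Let $y$ be the solution with $y(0)=v$ for the parameters $(T_n,k_n)$. Then $\eta=\la y,\psi\ra$ satisfies
\[
|\dot\eta+i\xi\eta|=|\la y^+,(A^*-i\xi)\psi_+\ra|\le Ce^{-\delta T_n}E_{T_n}(y)^{1/2},
\]
by \eqref{eq:back}, \eqref{eq:equiv} and \eqref{eq:parts}. Here $C$ may depend on $\psi$, $\xi$ and $v$, but not on $n$. Since $\eta(t)\to0$ and $E_{T_n}(v)\le CT_n$, integration gives
\[
|\la v,\psi\ra|\le Ce^{-\delta T_n}\Gamma_n^{3/2}T_n^{1/2}.
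\]
The right-hand side tends to zero, a contradiction.
\end{proof}

If $H_+=\{0\}$, then \eqref{eq:rank} follows from stabilizability. Hence SAC globally stabilizes \emph{every} stabilizable system with a bounded semigroup, a bounded control operator and a detectable cost. An example is the Dirichlet wave equation $w_{tt}=\Delta w+\chi_\omega u$ in $H^1_0\times L^2$ with $Q(w,w_t)=\chi_Ow_t$, where $\omega$ and $O$ each satisfy the geometric control condition of \cite{BLR}. The two sets need not be related.

\begin{remark}
The growth restriction on $\Gamma_n$ cannot be dropped. Let $A=\operatorname{diag}(1,0)$, $B=(1,1)^\top$ and $\|Qy\|^2=y_1^2-y_1y_2+y_2^2$, so that \eqref{eq:rank} fails. Here $B^*F=(f_1,f_2)$ with $f_1\sim e^{2T}/2$ and $f_2\sim-e^T/2$. The closed-loop polynomial is $s^2+(k(f_1+f_2)-1)s-kf_2$. For fixed $k>0$ and large $T$ it is stable, but one root is asymptotic to $-e^{-T}$.
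\end{remark}

\subsection{Self-adjoint systems case}

We now treat every horizon $T>0$ and admit unbounded control operators.

\begin{Assumption}\label{ass:sa}
The operator $A$ is self-adjoint, bounded above and has compact resolvent, with eigenvalues $\lambda_1\ge\lambda_2\ge\dots$ and an orthonormal eigenbasis $(\phi_j)$. We have $Q=\bar qI$ with $\bar q>0$, and $B^*\in\LL(D((\lambda_1+1-A)^\vartheta),U)$ for some $0\le\vartheta<1$.
\end{Assumption}

Now $F=\bar q^2\int_0^Te^{2sA}ds$ is an isomorphism from $H$ onto $D(A)$. So $B^*F$ is bounded, and \eqref{eq:action} still defines the SAC action. A constant gain $k$ in \eqref{eq:loop} describes both the rule \eqref{eq:rule} with $k_0=k$ and the linearized loop for $\alpha_d=-k$. The closed-loop generator $A_k$ is the adjoint of
\[
A_k^*=A-k(B^*F)^*B^*,\qquad D(A_k^*)=D(A).
\]
With $z_j=\la z,\phi_j\ra$, we define for $z\in D(A)$
\[
\gf_T(z)=\bar q^2\la Az,F^{-1}z\ra=\sum_jg_T(\lambda_j)z_j^2,\qquad
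g_T(\lambda)=\frac{2\lambda^2}{e^{2T\lambda}-1},\quad g_T(0)=0 .
\]
Put $g_\infty(\lambda)=-2\min\{\lambda,0\}^2$ and define $\gf_\infty$ accordingly. For $\lambda\neq0$,
\begin{equation}\label{eq:g}
|g_T(\lambda)-g_\infty(\lambda)|=\frac{2\lambda^2}{e^{2T|\lambda|}-1}\le\frac1{T^2}.
\end{equation}

\begin{lemma}\label{lem:rayleigh}
Under Assumption~\ref{ass:sa}, for $T,k>0$ the growth bound of the semigroup generated by $A_k$ is
\[
s(T,k)=\max_{0\ne z\in D(A)}\frac{\bar q^{-2}\gf_T(z)-k\|B^*z\|^2}{\la z,F^{-1}z\ra}.
\]
\end{lemma}

\begin{proof}
The operator $(B^*F)^*B^*$ is $A$-bounded with relative bound zero. So $A_k^*$ has compact resolvent and generates an analytic semigroup \cite[Section~III.2]{EN}, and the growth bound is the largest real part of its eigenvalues. Testing $A_k^*z=sz$ with $F^{-1}v$ shows that this equation is equivalent to
\[
\la Az,F^{-1}v\ra-k\la B^*z,B^*v\ra=s\la z,F^{-1}v\ra\quad\text{for all }v\in D(A).
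\]
By \eqref{eq:g}, the left-hand side is a closed symmetric form, bounded above, in the Hilbert space $D(F^{-1/2})$ with norm $\|F^{-1/2}\cdot\|$. Its domain $D(A)$ is compactly embedded in that space. Hence the eigenvalues are real, and the largest one is the maximum of the Rayleigh quotient.
\end{proof}

\begin{theorem}\label{thm:critical}
Let Assumption~\ref{ass:sa} hold, let $\mathcal N=\{z\in D(A):B^*z=0\}$, and put
\[
T_*=\inf\mathcal T\in[0,\infty],\qquad
\mathcal T=\{T>0:\gf_T(z)<0\text{ for all }0\ne z\in\mathcal N\}.
\]
\begin{enumerate}
\item For $T,k>0$, the generator $A_k$ is stable if and only if
\[
T>T_*\quad\text{and}\quad k>k_*(T):=\sup\Big(\{0\}\cup\Big\{\frac{\gf_T(z)}{\bar q^2\|B^*z\|^2}:z\in D(A)\setminus\mathcal N\Big\}\Big).
\]
The threshold $k_*(T)$ is finite for every $T>T_*$.
\item $T_*<\infty$ if and only if $B^*$ is injective on $\mathcal E=\operatorname{span}\{\phi_j:\lambda_j\ge0\}$.
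\item $T_*=0$ if and only if $\la Az,z\ra\le0$ on $\mathcal N$ and $\mathcal N\cap\ker A=\{0\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
If $T\notin\mathcal T$, then $s(T,k)\ge0$ for all $k$. Conversely, suppose that $T_n\to T\in(0,\infty]$, $k_n\to\infty$ and $s(T_n,k_n)\ge0$. By \eqref{eq:g} there are $z^{(n)}\in D(A)$ with $\|z^{(n)}\|=1$ and
\[
0\le\bar q^2k_n\|B^*z^{(n)}\|^2\le\gf_{T_n}(z^{(n)})\le T_n^{-2}+\gf_\infty(z^{(n)}).
\]
Thus $(z^{(n)})$ is bounded in $D(A)$ and $B^*z^{(n)}\to0$. A subsequence converges weakly in $D(A)$ and strongly in $H$ to a unit vector $z\in\mathcal N$. Only finitely many $\lambda_j$ are positive, so Fatou's lemma gives $\gf_T(z)\ge0$.

It follows that for each $T\in\mathcal T$ there is $k$ with $s(\cdot,k)<0$ in a neighborhood of $T$. In particular, $\mathcal T$ is open. The case $T=\infty$ shows that $\mathcal T\ne\emptyset$ if $\mathcal N\cap\mathcal E=\{0\}$. Since $\gf_T\ge0$ on $\mathcal E$, this proves (2).

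The function $\tau\mapsto\tau/(e^\tau-1)$ is strictly decreasing on $\RR$. For $\lambda\ne0$ of either sign, therefore,
\[
Tg_T(\lambda)=\lambda\,\frac{2T\lambda}{e^{2T\lambda}-1}
\]
is strictly decreasing in $T$, and it tends to $\lambda$ as $T\to0$. Hence $\mathcal T=(T_*,\infty)$. Moreover, $T\gf_T(z)$ increases to $\la Az,z\ra$ as $T$ decreases to $0$, and strictly so unless $Az=0$. This proves (3).

For $T\in\mathcal T$, the function $s(T,\cdot)$ is convex, hence continuous, and nonincreasing on $(0,\infty)$. It is negative somewhere, so it is negative exactly on an open half-line. By Lemma~\ref{lem:rayleigh} the endpoint is $k_*(T)$, which proves (1).
\end{proof}

For $B=\sqrt\beta I$ we have $\mathcal N=\{0\}$, so $T_*=0$ and
\[
k_*(T)=\frac1{\beta\bar q^2}\max_j\max\{g_T(\lambda_j),0\}.
\]
This is \cite[Theorem~3.4]{BHS} with the exact threshold and with zero eigenvalues allowed. We can also repair the rule $\alpha_d=\gamma J_T$ by adding a constant.

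\begin{corollary}\label{cor:offset}
Let Assumption~\ref{ass:sa} hold with bounded $B$, and let $T>T_*$ and $k_0>k_*(T)$. Then every interval $[k_0,\ku]$ is stabilizing. If
\[
\alpha_d=-k_0+\gamma J_T(y),\qquad \gamma\le-2k_0\|B^*FB\|,
\]
then all trajectories of the SAC loop satisfy $\|y(t)\|\le C(1+\|y(0)\|^2)e^{s(T,k_0)t}\|y(0)\|$, with $C$ independent of $y(0)$ and $t$.
\end{corollary}

\begin{proof}
Constants may depend on $T$, $k_0$ and $\gamma$ here. For $k(t)\in[k_0,\ku]$, Lemma~\ref{lem:rayleigh} gives
\[
\dot V=2\big(\bar q^{-2}\gf_T(p)-k\|B^*p\|^2\big)\le2s(T,k_0)V .
\]
We also have $\|B^*p\|^2\le\|B^*FB\|V$ and, by the spectral theorem, $\|S(1)y\|^2\le CV(y)$. Variation of constants on $[\max\{t-1,0\},t]$ then yields $\|y(t)\|\le C(1+\ku)e^{s(T,k_0)t}\|y(0)\|$. For the stated rule, the bound on $\|B^*p\|$ gives $k(y)\ge k_0$. Hence $V$ is nonincreasing, and we may take $\ku=k_0+|\gamma|J_T(y(0))$. The resulting bound also ensures global existence.
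\end{proof}

\subsection{Unstable heat equations}

Let $\Omega\subset\RR^d$ be a bounded connected smooth domain, and let $\omega,O\subset\Omega$ be nonempty and open. For $\mathbf b\in W^{1,\infty}(\Omega)^d$, $\mu\in L^\infty(\Omega)$ and $\beta,\bar q>0$, we consider in $H=U=Y=L^2(\Omega)$
\begin{equation}\label{eq:heat}
y_t=\Delta y+\mathbf b\cdot\nabla y+\mu y+\sqrt\beta\,\chi_\omega u,\qquad y|_{\partial\Omega}=0,\qquad Qy=\bar q\chi_Oy .
\end{equation}

\begin{corollary}\label{cor:heat}
For \eqref{eq:heat}, every compact interval in $(0,\infty)$ is stabilizing for all sufficiently large $T$. In particular, for every $k_0>0$ and all sufficiently large $T$, the SAC loop with the rule \eqref{eq:rule} is globally exponentially stable, at a rate independent of $T$.
\end{corollary}

\begin{proof}
The semigroup is compact for $t>0$, so it has a decomposition of type (P). By unique continuation \cite[Section~17.2]{Hormander}, no eigenfunction of $A$ or $A^*$ vanishes on a nonempty open set. The Hautus test on $H_+\oplus H_c$ thus gives detectability. The functions in $H_s^\perp$ that vanish on $\omega$ form a finite-dimensional space. It is invariant under $A^*$, because $A^*$ is a differential operator. If it were nontrivial, it would contain an eigenfunction. So $B^*$ is injective on $H_s^\perp$, and Theorem~\ref{thm:parabolic} applies.
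\end{proof}

The horizon cannot be arbitrary here, even with full observation.

\begin{theorem}\label{thm:horizon}
In \eqref{eq:heat}, let $\mathbf b=0$ and $O=\Omega$, and let $\mu\ge0$ be constant. The critical horizon $T_*(\mu)$ has the following properties, with $c,C>0$ depending only on $\Omega$ and $\omega$.
\begin{enumerate}
\item $T_*(\mu)\le Ce^{C\sqrt\mu}$.
\item If $\Omega=(0,\ell)$ and $\omega=(a,b)\ne\Omega$, then $T_*(\mu)=0$ if and only if $\mu\le\pi^2/\max\{a,\ell-b\}^2$.
\item In the setting of {\rm(2)}, there are $\mu_n\to\infty$ with $T_*(\mu_n)\ge e^{c\sqrt{\mu_n}}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) The Lebeau--Robbiano spectral inequality \cite{LR,LZ} states that $\|v\|\le Ce^{C\sqrt\Lambda}\|v\|_{L^2(\omega)}$ for every linear combination $v$ of Dirichlet eigenfunctions of $-\Delta$ with eigenvalues at most $\Lambda$. Split $0\ne z\in\mathcal N$ orthogonally as $v+w$ at $\Lambda=\mu+1$. Since $v=-w$ on $\omega$, we get $\|z\|\le Ce^{C\sqrt\mu}\|w\|$. By \eqref{eq:g}, $\gf_T(z)\le T^{-2}\|z\|^2-2\|w\|^2$, which is negative for $T\ge Ce^{C\sqrt\mu}$.

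(2) The space $\mathcal N$ contains no eigenfunction, and it is a dense subspace of $H_0^1(0,a)\oplus H_0^1(b,\ell)$. Apply Theorem~\ref{thm:critical}(3) and the sharp Poincar\'e inequality.

(3) After scaling and reflection, we may assume $\ell=\pi$ and $a>0$. Then $\lambda_j=\mu-j^2$ and $\phi_j=\sqrt{2/\pi}\sin(jx)$. We construct $z\in\mathcal N$ whose $n$th coefficient is exponentially larger than all later ones. For large $n$, let $m=\lfloor\eta n\rfloor\ge1$ and $D=(n+m)^2-n^2$. Here $\eta\in(0,1)$ is fixed so small that
\begin{equation}\label{eq:eta}
\frac{a\sqrt D}{2m+4}\ge4 ,
\end{equation}
which is possible since $2nm\le D\le3nm$. With $\sinc\tau=\tau^{-1}\sin\tau$, put
\[
\Psi(\xi)=\xi\prod_{i=n+1}^{n+m}(\xi^2-i^2)\cdot\Big[\sinc\Big(\frac{a\sqrt{\xi^2-(n+m)^2}}{2m+4}\Big)\Big]^{2m+4}.
\]
The function in brackets is the transform of a Kaiser window. The function $\Psi$ is odd and entire of exponential type at most $a$. On the real line it is real and $O(|\xi|^{-3})$. By the Paley--Wiener theorem, it is the sine transform of a real odd function in $H^2(\RR)$ supported in $[-a,a]$. Restriction to $(0,\pi)$ gives $z\in\mathcal N$ with $z_j=\Psi(j)$.

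At $\xi=n$, the product over $i$ has modulus at least $m!\,(2n)^m\ge(2nm/e)^m\ge(D/5)^m$. By \eqref{eq:eta}, the last factor is at least $(\frac14\sinh4)^{2m}\ge40^m$. Hence
\[
|z_n|\ge(8D)^m .
\]
For $n<j\le n+m$ we have $z_j=0$. For $j>n+m$, put $r^2=j^2-(n+m)^2$. Each factor of the product is at most $j^2-n^2=r^2+D$. By \eqref{eq:eta}, the square of the $\sinc$ term is at most $\min\{1,D/r^2\}\le2D/(r^2+D)$. Therefore $|z_j|\le j(2D)^{m+2}(j^2-n^2)^{-2}$, and
\[
\sum_{j>n}(j^2-n^2)^2z_j^2\le(2D)^{2m+4}\sum_{j>n}\frac1{(j-n)^2}\le2(2D)^{2m+4}.
\]

Choose $T=2^m$ and $\mu_n=n^2+1/T$. Then $g_T(\lambda_j)\ge0$ for $j<n$, and $g_T(\lambda_n)=2T^{-2}/(e^2-1)\ge4^{-m-1}$. For $j>n$, \eqref{eq:g} gives $g_T(\lambda_j)\ge-3(j^2-n^2)^2$. Altogether,
\[
\gf_T(z)\ge(2D)^{2m}\big(4^{m-1}-96D^4\big)>0
\]
for large $n$. Thus $T_*(\mu_n)\ge2^{\lfloor\eta n\rfloor}$.
\end{proof}

The subdomain simulation in \cite{BHS} has $\ell=1$, $\omega=(0.5,0.9)$ and the nominal value $\mu=1.2\pi^2$. It lies in the range $\mu\le4\pi^2$ of part (2), where every horizon works.

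\begin{corollary}\label{cor:boundary}
Consider $y_t=y_{xx}+\mu y$ on $(0,\ell)$ with $y(t,0)=0$, $y(t,\ell)=u(t)$ and $Q=\bar qI$. There are $T,k>0$ for which $A_k$ is stable if and only if $\mu<4\pi^2/\ell^2$.
\end{corollary}

\begin{proof}
Here $B^*z=-z'(\ell)$, so Assumption~\ref{ass:sa} holds with any $\vartheta\in(3/4,1)$. This functional does not vanish at $\phi_1$. It is therefore injective on $\mathcal E$ exactly when $\dim\mathcal E\le1$, that is, when $\lambda_2<0$. Apply Theorem~\ref{thm:critical}.
\end{proof}

\section{Discretization in time}\label{sec:sampling}

In an implementation, each action is held until the next measurement. Compact feedbacks are known to tolerate fast sampling \cite{LRT}. We adapt this observation to variable gains.

\begin{proposition}\label{prop:sampling}
Let $B$ be bounded, let $B^*F$ be compact, and let $[\kl,\ku]$ be stabilizing with constants $C_T,\sigma$. There is $h>0$ with the following property. If $0=t_0<t_1<\dots\to\infty$, $t_{j+1}-t_j\le h$, $k_j\in[\kl,\ku]$ and
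\[
u(t)=-k_jB^*Fy(t_j)\quad\text{on }[t_j,t_{j+1}),
\]
then every solution of \eqref{eq:system} satisfies $\|y(t)\|\le2C_Te^{-\sigma t/2}\|y(0)\|$.
\end{proposition}

\begin{proof}
The state solves \eqref{eq:loop} with the piecewise constant gain $k_j$ and the forcing term $d(t)=k_jBB^*F(y(t)-y(t_j))$. Since $FB$ is compact and $S(\cdot)^*$ is strongly continuous, $\|B^*F(S(\tau)-I)\|\to0$ as $\tau\to0$. Variation of constants on $[t_j,t]$ thus gives $\|d(t)\|\le\eta(h)\|y(t_j)\|$, where $\eta(h)\to0$ as $h\to0$, uniformly in the gains and the sampling times.

The class of gains is invariant under time shifts, so \eqref{eq:stabilizing} holds from every initial time. For $\Theta(t)=\sup_{s\le t}e^{\sigma s/2}\|y(s)\|$, we conclude that
\[
\Theta(t)\le C_T\|y(0)\|+\frac{2C_T}{\sigma}\,\eta(h)e^{\sigma h/2}\,\Theta(t).
\]
Choose $h$ so that the last coefficient is at most $1/2$.
\end{proof}

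The operator $B^*F$ is compact if $\dim U<\infty$ or if $S(t)$ is compact for $t>0$. In particular, the global stability in Corollary~\ref{cor:heat} persists for piecewise constant SAC actions with a sufficiently short sampling time, which may depend on $T$.

\section{Concluding remarks}\label{sec:conclusion}

SAC predicts without control, and on a long horizon this prediction is dominated by the unstable modes. Under the hypotheses of Proposition~\ref{prop:unstable}, the input must then act on all of these modes independently. For internal control of \eqref{eq:heat} this holds automatically. For a single boundary input it fails as soon as there are two unstable modes.

Our results concern linear dynamics without terminal cost, with zero reference control and immediate application of the action. Unbounded control operators are treated only under Assumption~\ref{ass:sa}, and we do not claim that the range of gains in Theorem~\ref{thm:main} is the largest possible. It would be interesting to know whether optimizing the application time as in \cite{AM}, or updating the reference control as in \cite{TM}, removes the obstruction in Corollary~\ref{cor:boundary}.

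\end{document}
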